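# A Short Proof, with Corrected Centering, of the Limit Theorems for Tail Estimation of a Spectral Density

Claude

*Autonomous unpublished manuscript*

## Abstract

Let a stationary Gaussian random field on $\mathbb R^d$ have a spectral density with $f(\lambda)\sim c_0|\lambda|^{-\theta_0}$ and $\nabla f(\lambda)=O(|\lambda|^{-\theta_0-1})$ at infinity. Wu, Lim and Xiao estimated each of $c_0$ and $\theta_0$, with the other held fixed, by a weighted local Whittle likelihood of sufficiently differenced grid data. We give a short, self-contained derivation of the fixed-domain limit theory of these estimators. One covariance bound replaces the periodogram ordinates by independent exponential variables, and one sign argument reduces the estimator of $\theta_0$ to that of $c_0$. Their consistency theorems are recovered in full. Their central limit theorems are false as stated, because the tail assumption permits a dominating bias. We prove them with corrected centering and with the original bandwidths, rates and variances, and we give necessary and sufficient conditions for the original centering to be valid.

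*Keywords:* fixed-domain asymptotics, Gaussian random fields, periodogram, second-order condition, Whittle likelihood

## 1. Introduction

Let $Z$ be a real, mean zero, stationary Gaussian random field on $\mathbb R^d$ with spectral density $f$, so that
$$\operatorname{cov}(Z(x),Z(0))=\int_{\mathbb R^d}e^{i\lambda^Tx}f(\lambda)\,d\lambda .$$
Suppose that
$$f(\lambda)=c_0|\lambda|^{-\theta_0}\{1+r(\lambda)\},\qquad r(\lambda)\to0\ \text{ as }|\lambda|\to\infty, \tag{1}$$
where $c_0>0$ and $\theta_0>d$. The exponent measures the smoothness of $Z$, and the constant measures the size of its small-scale variation.

Wu, Lim and Xiao (2013), cited below as WLX, introduced estimators $\hat c$ and $\hat\theta$ of these parameters from observations on a grid of spacing $1/m$ in a bounded region. Their main results, Theorems 1–4, assert consistency and asymptotic normality for a smoothed periodogram and for both estimators. (Our references to their theorems and equations use the numbering of the manuscript version.) Their proofs rest on the periodogram theory of Stein (1995) and Lim and Stein (2008). For $\hat\theta$ they add repeated contradiction arguments with subsequences and Egorov's theorem, followed by a Taylor expansion of the score.

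This paper derives the whole theory, under the assumptions of Section 2, from three elementary steps.

1. Near the working frequency, the covariance matrix of the normalized discrete Fourier transform differs from a diagonal matrix by $O(m^{-1}\log m)$ in each entry.
2. A Gaussian vector with covariance matrix $V$ has squared length distributed as $z^TVz$, with $z$ standard normal. Hence a weighted average of periodogram ordinates has the law of a weighted sum of independent exponential variables plus an error of order $m^{-1}\log m$. This settles the smoothed periodogram and $\hat c$.
3. Outside a very short interval, the sign of the score in $\theta$ is determined by $\hat c$. This locates $\hat\theta$ and gives its consistency, rate and limit law together.

The only limit theorem used is Lyapunov's. No higher cumulants, eigenvalue bounds or earlier results on periodograms are needed.

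Section 2 describes the setting, and Section 3 states the theorems. Section 4 contains examples, including a counterexample, and Section 5 comments on the scope of the method. The proofs occupy the two appendices.

### 1.1. Tail behavior and centering

One part of the statements of WLX cannot be proved, because it is false. Their three central limit theorems are centered at limiting values, such as $c_0$, and have polynomial rates. Their assumptions, however, allow $r$ in (1) to decay logarithmically. The bias is then also logarithmic, and the normalized errors diverge (Proposition 1).

We therefore center at explicit deterministic sequences. With this change, every assertion of their Theorems 1–4 is proved, under weaker hypotheses. Theorem 5 then recovers the original centering in precisely the cases where it is correct. For the two estimators, these cases include both models simulated by WLX.

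### 1.2. Related works

The estimators and the differencing scheme are those of WLX, who build on Stein (1995), Lim and Stein (2008) and the local Whittle method of Robinson (1995a). A condition on the rate of the remainder, like the one in Theorem 5(b), is customary for that method.

Comparing a periodogram with that of white noise is the classical idea of Bartlett approximation. Giraitis and Koul (2013) develop it for weighted periodogram sums of linear time series. Covariance bounds of the type in step 1 are also known for time series; see Robinson (1995b, Theorem 2) and Giraitis and Koul (2013, Proposition 2.2). Our Lemma 2 adapts the usual Dirichlet kernel argument to a $d$-dimensional density that varies with $m$ and may be singular at the origin. The identity in step 2 is standard. What we add is the observation that these two facts suffice, together with the reduction in step 3 and the correction of the centering.

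Wu and Lim (2016) study a periodogram estimator of the decay rate and propose a bias reduction. Our statements for a misspecified constant may overlap with theirs, and we claim no priority for those statements. Simas and Wallin (2026) treat joint maximum likelihood estimation of the tail parameters in parametric families. Castruccio (2026) treats least squares estimators built from tapered Fourier coefficients. These two papers concern different estimators, and their limit laws assume a power rate for the remainder.

## 2. Preliminaries

Write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the maximum norm, and $\Pi=[-\pi,\pi]^d$. With $e_1,\dots,e_d$ the coordinate vectors, let
$$\Delta Z(x)=\sum_{k=1}^d\{Z(x+e_k/m)-2Z(x)+Z(x-e_k/m)\}.$$
The data are $Y(j)=\Delta^\tau Z(j/m)$ for $j\in T_m=\{1,\dots,m\}^d$, where $\tau$ is a fixed positive integer. Put
$$s(\lambda)=\Big\{\sum_{k=1}^d4\sin^2(\lambda_k/2)\Big\}^{2\tau}\le|\lambda|^{4\tau}.$$
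The lattice field $Y$ has spectral density $m^{d-\theta_0}F_m$ on $\Pi$, where
$$F_m(\lambda)=s(\lambda)\sum_{Q\in\mathbb Z^d}m^{\theta_0}f\big(m(\lambda+2\pi Q)\big). \tag{2}$$
Since $Z$ is real, $f$ and $F_m$ are even. For $\theta>d$ and $\lambda\in\Pi\setminus\{0\}$ define
$$g_\theta(\lambda)=s(\lambda)\sum_{Q\in\mathbb Z^d}|\lambda+2\pi Q|^{-\theta},\qquad g=c_0\,g_{\theta_0}.$$
The periodogram is
$$I_m(\lambda)=(2\pi m)^{-d}\Big|\sum_{j\in T_m}Y(j)e^{-i\lambda^Tj}\Big|^2 .$$

Choose $J=J_m\in\mathbb Z^d$ and a bandwidth $h$, and set
$$\omega_K=2\pi(J+K)/m,\qquad \mathcal K=\{K\in\mathbb Z^d:\|2\pi K/m\|\le h\}.$$
Let $\Lambda\ge0$ be a continuous even function on $\mathbb R^d$ with $\Lambda(0)>0$. The weights $W_K$, $K\in\mathcal K$, are proportional to $\Lambda(2\pi K/(mh))$ and sum to one. All sums over $K$ run over $\mathcal K$. The smoothed periodogram is $\hat I_m=\sum_KW_KI_m(\omega_K)$.

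The following assumption is in force throughout.

**Assumption 1.**

(A) *The density $f$ satisfies (1), and $4\tau>\theta_0-1$.*

(B) *Outside some ball, $f$ is differentiable and $|\nabla f(\lambda)|\le C|\lambda|^{-\theta_0-1}$ for a constant $C$.*

(C) *$\omega_0=2\pi J/m\to\mu$ with $0<\|\mu\|<\pi$, and $h=\mathfrak Cm^{-\gamma}$ with $\mathfrak C>0$ and $0<\gamma<1$.*

These conditions follow from those of WLX. They also require second derivatives of order $|\lambda|^{-\theta_0-2}$, and either $\theta_0<2d$ or $f\asymp(1+|\lambda|)^{-\theta_0}$. We need none of this, and $f$ may be unbounded near the origin. The frequency in their Theorems 2–4 is the special case $\omega_0=(\pi/2)\mathbf 1_d+O(1/m)$.

Finally, let
$$\eta=\frac{d(1-\gamma)}2,\qquad \Lambda_k=\int_{[-1,1]^d}\Lambda^k(x)\,dx,\qquad \sigma^2=\frac{\Lambda_2}{\Lambda_1^2}\Big(\frac{2\pi}{\mathfrak C}\Big)^d .$$
With $n=mh/(2\pi)\to\infty$, Riemann sums give $\sum_K\Lambda^k(K/n)\sim n^d\Lambda_k$. Since $n^d=(\mathfrak C/2\pi)^dm^{2\eta}$,
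$$\max_KW_K=O(m^{-2\eta}),\qquad m^{2\eta}\sum_KW_K^2\to\sigma^2 . \tag{3}$$

## 3. Main Results

We number the first four theorems as in WLX. The first concerns the smoothed periodogram, which we center at
$$b_m=\sum_KW_KF_m(\omega_K).$$

**Theorem 1.** *Under Assumption 1, $\hat I_m/\{m^{d-\theta_0}F_m(\omega_0)\}\xrightarrow{p}1$. If also $\gamma>(d-2)/d$, then*
$$m^\eta\big(m^{\theta_0-d}\hat I_m-b_m\big)\xrightarrow{d}\mathcal N\big(0,\sigma^2g(\mu)^2\big).$$

The objective function of WLX is
$$L(c,\theta)=\sum_KW_K\left\{\log\big(m^{d-\theta}c\,g_\theta(\omega_K)\big)+\frac{I_m(\omega_K)}{m^{d-\theta}c\,g_\theta(\omega_K)}\right\}.$$
The minimizer of $L(\cdot,\theta_0)$ and its deterministic counterpart are
$$\hat c=\sum_KW_K\frac{m^{\theta_0-d}I_m(\omega_K)}{g_{\theta_0}(\omega_K)},\qquad c_m=\sum_KW_K\frac{F_m(\omega_K)}{g_{\theta_0}(\omega_K)} .$$

**Theorem 2.** *Under Assumption 1, $c_m\to c_0$ and $\hat c\xrightarrow{p}c_0$. If also $\gamma>(d-2)/d$, then*
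$$m^\eta(\hat c-c_m)\xrightarrow{d}\mathcal N(0,c_0^2\sigma^2).$$

**Remark 1.** WLX assume the stronger bound $\gamma>d/(d+2)$ here. If $c$ is restricted to an interval with $c_0$ in its interior, the restricted minimizer equals $\hat c$ with probability tending to one.

Now fix any $c>0$ and an interval $\Theta=[\theta_L,\theta_U]$ with $d<\theta_L<\theta_0<\theta_U$. Let $\hat\theta$ be any measurable minimizer of $L(c,\cdot)$ on $\Theta$.

**Theorem 3.** *Under Assumption 1,*
$$(\log m)(\hat\theta-\theta_0)\xrightarrow{p}\log(c/c_0).$$
*In particular, $\hat\theta$ is consistent. Its error is $O_p(1/\log m)$ for every $c$, and is $o_p(1/\log m)$ when $c=c_0$.*

For large $m$, the equation
$$c\,m^{-\theta_m}g_{\theta_m}(\omega_0)=c_m\,m^{-\theta_0}g_{\theta_0}(\omega_0) \tag{4}$$
has a unique solution $\theta_m\in\Theta$, as shown in Appendix B.

**Theorem 4.** *Under Assumption 1, if $\gamma>d/(d+2)$, then for every fixed $c>0$,*
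$$(\log m)\,m^\eta(\hat\theta-\theta_m)\xrightarrow{d}\mathcal N(0,\sigma^2).$$

**Remark 2.** WLX state a limit law only for $c=c_0$. For other values of $c$, they conjecture in their Section 5 that normality holds once a bias is removed. Theorem 4 is a statement of that kind.

The last theorem says when the centering of WLX may be used.

**Theorem 5.** *Suppose that Assumption 1 holds.*

(a) *In the limit law of Theorem 2, $c_m$ may be replaced by $c_0$ if and only if*
$$m^\eta(c_m-c_0)\to0. \tag{5}$$
*In Theorem 4 with $c=c_0$, $\theta_m$ may be replaced by $\theta_0$ if and only if (5) holds. In the limit law of Theorem 1, $b_m$ may be replaced by $g(\mu)$ if and only if*
$$m^\eta\{b_m-g(\mu)\}\to0. \tag{6}$$

(b) *If $r(\lambda)=o(|\lambda|^{-\eta})$, then (5) holds. If moreover $\gamma>d/(d+4)$ and $\omega_0-\mu=o(m^{-\eta})$, then (6) holds.*

**Remark 3.** For $d=1$, WLX also allow $\tau$ first differences. Then $s(\lambda)=\{4\sin^2(\lambda/2)\}^\tau\le|\lambda|^{2\tau}$, and all our statements and proofs hold with $2\tau$ in place of $4\tau$.

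## 4. Examples

WLX simulate the Matérn density, proportional to $(\alpha^2+|\lambda|^2)^{-\theta_0/2}$, and the damped oscillation density on $\mathbb R$, proportional to $(\lambda^2+b^2)/(\lambda^4+2a\lambda^2+b^4)$. Both satisfy (1) with $r(\lambda)=O(|\lambda|^{-2})$, as well as Assumption 1(B). The bandwidth conditions for our limit laws imply $\eta<1$, so (5) holds. For these models, the limit laws of $\hat c$ and $\hat\theta$ are therefore valid exactly as WLX state them.

The next example shows that this is not so in general.

**Proposition 1.** *For any $c_0>0$ and $\theta_0>d$, the density*
$$f(\lambda)=c_0(1+|\lambda|^2)^{-\theta_0/2}\Big\{1+\frac1{\log(e+|\lambda|^2)}\Big\}$$
*satisfies all three parts of Assumption 1 of WLX. Let $4\tau>\theta_0-1$, $0<\gamma<1$, $\mu=(\pi/2)\mathbf 1_d$, $\omega_0=\mu+O(1/m)$ and $c=c_0$. Then, in probability,*
$$(\log m)\Big(\frac{m^{\theta_0-d}\hat I_m}{g(\mu)}-1\Big)\to\frac12,\qquad(\log m)\Big(\frac{\hat c}{c_0}-1\Big)\to\frac12,\qquad(\log m)^2(\hat\theta-\theta_0)\to-\frac12 .$$

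Thus the normalized errors in (12), (16) and Theorem 4 of WLX diverge for this density, whatever the value of $\gamma$.

## 5. Discussion

Each hypothesis has a visible role in the proof. The bound $4\tau>\theta_0-1$ controls the peak of $F_m$ at the origin, after integration in one coordinate. The bound $\gamma>(d-2)/d$ says that the approximation error $m^{-1}\log m$ is smaller than the standard deviation, which has order $m^{-\eta}$. The bound $\gamma>d/(d+2)$ says the same of the window width $h$. Gaussianity is used only in Lemma 3.

The centering sequences depend on the unknown $f$. Confidence intervals for $c_0$ or $\theta_0$ based on these limit laws therefore require an assumption such as the one in Theorem 5(b). We do not treat joint estimation of the two parameters.

## Appendix A. The properties of $g_\theta$ and $F_m$

In both appendices $m$ is large, and $C$ denotes a deterministic constant that does not depend on $m$ and may change from line to line.

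Relabel the coordinates so that $\mu_1\ne0$. Choose $\delta>0$ with $|\mu_1|\ge3\delta$ and $\|\mu\|\le\pi-2\delta$, and let $\mathcal A=\{u:\|u-\mu\|\le\delta\}$. This box contains $\omega_K$ for all $K\in\mathcal K$ and is disjoint from $-\mathcal A$. Every $u\in\mathcal A\cup(-\mathcal A)$ satisfies
$$|u_1|\ge2\delta,\qquad\|u\|\le\pi-\delta. \tag{A.1}$$

**Lemma 1.**

(a) *$\log g_\theta(u)$ is twice continuously differentiable on $\Theta\times\mathcal A$.*

(b) *$F_m/g\to1$ uniformly on $\mathcal A$.*

(c) *There are $\beta\in[0,1)$ and functions $H_m\ge0$ with $\int_\Pi H_m\le Cm^{1-d}$ such that, for $u\in\mathcal A\cup(-\mathcal A)$ and $\lambda\in\Pi$,*
$$|F_m(\lambda)-F_m(u)|\le\begin{cases}C|\lambda-u|,&|\lambda_1|\ge\delta,\\[2pt] C|\lambda_1|^{-\beta}+H_m(\lambda),&|\lambda_1|<\delta.\end{cases}$$

*Proof.* For $\lambda\in\Pi$ we have
$$|\lambda+2\pi Q|\ge(1+\|Q\|)/C\qquad\text{if }Q\ne0\text{ or }|\lambda_1|\ge\delta. \tag{A.2}$$

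(a) By (A.2), the terms of the series for $g_\theta$ and their derivatives of order at most two are bounded by $C(1+\|Q\|)^{-\theta_L}\log^2(2+\|Q\|)$. This is summable, and $g_\theta>0$ on $\mathcal A$.

(b) Substituting (1) into (2) gives
$$\frac{F_m(u)}{g(u)}-1=\sum_Qw_Q(u)\,r\big(m(u+2\pi Q)\big),\qquad w_Q(u)=\frac{|u+2\pi Q|^{-\theta_0}}{\sum_{Q'}|u+2\pi Q'|^{-\theta_0}}. \tag{A.3}$$
This is an average of values of $r$ at points of norm at least $\delta m$, so it tends to zero uniformly.

(c) Whenever (A.2) applies, Assumption 1 bounds both $m^{\theta_0}f(m(\lambda+2\pi Q))$ and its gradient in $\lambda$ by $C(1+\|Q\|)^{-\theta_0}$. Hence $F_m$ is bounded and Lipschitz, uniformly in $m$, on each of the two boxes that form $\Pi\cap\{|\lambda_1|\ge\delta\}$. The boxes are $2\delta$ apart, so the same holds on their union. This gives the first bound.

For $|\lambda_1|<\delta$, the terms of (2) with $Q\ne0$ have a bounded sum, and the remaining term is at most $|\lambda|^{4\tau}m^{\theta_0}f(m\lambda)$. Choose $R$ such that $f(x)\le2c_0|x|^{-\theta_0}$ for $|x|>R$. Where $m|\lambda|>R$, the remaining term is at most
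$$C|\lambda|^{4\tau-\theta_0}\le C|\lambda_1|^{-\beta},\qquad\beta=\max\{\theta_0-4\tau,0\}<1 .$$
Let $H_m(\lambda)=|\lambda|^{4\tau}m^{\theta_0}f(m\lambda)\mathbb I_{\{m|\lambda|\le R\}}$. Then
$$\int_\Pi H_m\le R^{4\tau}m^{\theta_0-4\tau-d}\int_{\mathbb R^d}f\le Cm^{1-d}.\qquad\square$$

## Appendix B. Proofs of the results in Sections 3 and 4

Define
$$\xi(u)=m^{(\theta_0-d)/2}(2\pi m)^{-d/2}\sum_{j\in T_m}Y(j)e^{-iu^Tj},$$
so that $|\xi(u)|^2=m^{\theta_0-d}I_m(u)$. Put $\epsilon_m=m^{-1}\log m$.

**Lemma 2.** *For $u,v\in(2\pi/m)\mathbb Z^d$ lying in $\mathcal A\cup(-\mathcal A)$,*
$$\Big|\mathrm E\,\xi(u)\overline{\xi(v)}-F_m(u)\mathbb I_{\{u=v\}}\Big|\le C\epsilon_m .$$

*Proof.* Let $D(x)=(2\pi m)^{-1/2}\sum_{n=1}^me^{inx}$. Summing the geometric series gives
$$|D(x)|\le C\min\{m^{1/2},\,m^{-1/2}|x|^{-1}\}\qquad\text{for }|x|\le2\pi-\delta .$$
Over a period, $\int|D|^2=1$ and $\int|D|\le Cm^{-1/2}\log m$.

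Put $\varphi_u(\lambda)=\prod_kD(\lambda_k-u_k)$. Then $\mathrm E\,\xi(u)\overline{\xi(v)}=\int_\Pi F_m\varphi_u\overline{\varphi_v}$ and $\int_\Pi\varphi_u\overline{\varphi_v}=\mathbb I_{\{u=v\}}$. So the quantity to be bounded is at most
$$\int_\Pi|F_m(\lambda)-F_m(u)|\prod_{k=1}^dP_k(\lambda_k)\,d\lambda,\qquad P_k(x)=|D(x-u_k)D(x-v_k)| .$$
By the Cauchy–Schwarz inequality, the bounds on $D$, and (A.1),
$$\int_{-\pi}^\pi P_k\le1,\qquad\int_{-\pi}^\pi|x-u_k|P_k(x)\,dx\le Cm^{-1/2}\int_{-\pi}^\pi|D|\le C\epsilon_m .$$
Also $P_k\le Cm$ everywhere, and $P_1(x)\le C/m$ for $|x|<\delta$.

Now apply Lemma 1(c). Since $|\lambda-u|\le\sum_k|\lambda_k-u_k|$, the region $|\lambda_1|\ge\delta$ contributes at most $C\epsilon_m$. The region $|\lambda_1|<\delta$ contributes at most
$$\frac Cm\int_{-\delta}^\delta|x|^{-\beta}dx+\frac Cm\,m^{d-1}\int_\Pi H_m\le\frac Cm.\qquad\square$$

**Lemma 3.** *Let $\psi$ be positive and continuous on $\mathcal A$. Put*
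$$a_K=W_K\psi(\omega_K),\qquad p_K=a_KF_m(\omega_K),\qquad S_m=\sum_Ka_K|\xi(\omega_K)|^2 .$$
*Then $\sum_Kp_K\to p:=\psi(\mu)g(\mu)$ and $S_m-\sum_Kp_K=O_p(m^{-\eta}+\epsilon_m)$. If $\eta<1$, then*
$$m^\eta\Big(S_m-\sum_Kp_K\Big)\xrightarrow{d}\mathcal N(0,p^2\sigma^2).$$

*Proof.* We have $S_m=|y|^2$, where $y$ is the real Gaussian vector with entries $\sqrt{a_K}\operatorname{Re}\xi(\omega_K)$ and $\sqrt{a_K}\operatorname{Im}\xi(\omega_K)$. Since $\overline{\xi(u)}=\xi(-u)$,
$$\operatorname{Re}\xi(u)=\frac{\xi(u)+\xi(-u)}2,\qquad\operatorname{Im}\xi(u)=\frac{\xi(u)-\xi(-u)}{2i}.$$
By Lemma 2 and the evenness of $F_m$, the covariance matrix of $y$ is therefore $V=V_0+V_1$. Here $V_0$ is diagonal, with two entries $p_K/2$ for each $K$. The four entries of $V_1$ belonging to a pair $K,K'$ are at most $C\epsilon_m\sqrt{a_Ka_{K'}}$ in absolute value.

Let $z$ be a standard normal vector. Since $y$ has the law of $V^{1/2}z$,
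$$S_m\overset{d}{=}z^TVz=\sum_Kp_KX_K+z^TV_1z, \tag{B.1}$$
where the $X_K=(z_{K,1}^2+z_{K,2}^2)/2$ are independent standard exponential variables. The last term satisfies
$$\mathrm E(z^TV_1z)^2=(\operatorname{tr}V_1)^2+2\sum_{i,j}(V_1)_{ij}^2\le C\epsilon_m^2\Big(\sum_Ka_K\Big)^2\le C\epsilon_m^2 .$$

By Lemma 1(b), $p_K=W_K\{p+o(1)\}$ uniformly in $K$. Hence $\sum_Kp_K\to p$, and (3) gives
$$m^{2\eta}\sum_Kp_K^2\to p^2\sigma^2,\qquad m^{3\eta}\sum_Kp_K^3=O(m^{-\eta}).$$
Lyapunov's theorem yields $m^\eta\sum_Kp_K(X_K-1)\xrightarrow{d}\mathcal N(0,p^2\sigma^2)$. The remaining claims follow from (B.1), since $m^\eta\epsilon_m\to0$ when $\eta<1$. $\square$

*Proof of Theorems 1 and 2.* The condition $\gamma>(d-2)/d$ is equivalent to $\eta<1$. For Theorem 1, apply Lemma 3 with $\psi=1$ and note that $F_m(\omega_0)\to g(\mu)$. For Theorem 2, apply it with $\psi=1/g_{\theta_0}$. $\square$

To treat $\hat\theta$, define
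$$\rho_K(\theta)=(\theta-\theta_0)\log m+\log\frac{g_{\theta_0}(\omega_K)}{g_\theta(\omega_K)},\qquad\rho=\rho_0 .$$
By Lemma 1(a), uniformly in $\theta\in\Theta$ and $K\in\mathcal K$,
$$\rho'=\log m+O(1),\qquad\rho_K=\rho+O(h),\qquad\rho_K'=\rho'+O(h). \tag{B.2}$$
Thus $\rho$ is strictly increasing, with $\rho(\theta_0)=0$, $\rho(\theta_L)\to-\infty$ and $\rho(\theta_U)\to+\infty$. Equation (4) reads $\rho(\theta_m)=\log(c/c_m)$. Since $c_m\to c_0$, it has a unique solution in $\Theta$.

**Lemma 4.** *With probability tending to one, $|\rho(\hat\theta)-\log(c/\hat c)|\le Ch$.*

*Proof.* Put $U_K=|\xi(\omega_K)|^2/g_{\theta_0}(\omega_K)\ge0$, so that $\hat c=\sum_KW_KU_K$. Up to a term free of $\theta$,
$$L(c,\theta)=\sum_KW_K\big\{c^{-1}U_Ke^{\rho_K(\theta)}-\rho_K(\theta)\big\}.$$
By (B.2), $\rho_K'=\rho'e^{O(h)}$. As $W_K$ and $U_K$ are nonnegative,
$$\frac{\partial L}{\partial\theta}=\sum_KW_K\rho_K'\big\{c^{-1}U_Ke^{\rho_K}-1\big\}=\rho'\Big\{\frac{\hat c}c\,e^{\rho+O(h)}-e^{O(h)}\Big\},$$
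where the $O(h)$ terms have deterministic bounds, uniform on $\Theta$. Hence $\partial L/\partial\theta$ is nonzero and has the sign of $\rho(\theta)-\log(c/\hat c)$ whenever this difference exceeds $Ch$ in absolute value.

Since $\hat c\xrightarrow{p}c_0$, with probability tending to one the derivative is negative at $\theta_L$ and positive at $\theta_U$. On that event every minimizer is interior. The derivative vanishes there, which forces the stated inequality. $\square$

*Proof of Theorems 3 and 4.* By Lemma 4, (B.2) and the mean value theorem, with probability tending to one,
$$(\hat\theta-\theta_0)\{\log m+O(1)\}=\log(c/\hat c)+O(h), \tag{B.3}$$
$$(\hat\theta-\theta_m)\{\log m+O(1)\}=\log(c_m/\hat c)+O(h). \tag{B.4}$$
Theorem 3 follows from (B.3) and $\hat c\xrightarrow{p}c_0$.

If $\gamma>d/(d+2)$, then $\eta<\gamma<1$. So $m^\eta h\to0$, and Theorem 2 gives $m^\eta\log(c_m/\hat c)\xrightarrow{d}\mathcal N(0,\sigma^2)$. Theorem 4 now follows from (B.4). $\square$

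*Proof of Theorem 5.* (a) Adding constants to a sequence that converges in distribution preserves its limit law if and only if the constants tend to zero. This proves the claims for Theorems 1 and 2. When $c=c_0$,
$$(\theta_m-\theta_0)\{\log m+O(1)\}=\log(c_0/c_m)=-\frac{c_m-c_0}{c_0}\{1+o(1)\},$$
which proves the claim for Theorem 4.

(b) By (A.3), $F_m/g=1+o(m^{-\eta})$ uniformly on $\mathcal A$. This gives (5), and also $b_m=\sum_KW_Kg(\omega_K)+o(m^{-\eta})$. Since $W_{-K}=W_K$, Taylor's formula shows that the last sum is $g(\omega_0)+O(h^2)$. If $\gamma>d/(d+4)$, then $h^2=o(m^{-\eta})$. Together with $\omega_0-\mu=o(m^{-\eta})$, this gives (6). $\square$

*Proof of Proposition 1.* Write $f(\lambda)=q(|\lambda|^2)$. The function $q$ is smooth on $[0,\infty)$, with $q^{(k)}(x)=O((1+x)^{-\theta_0/2-k})$ for $k=0,1,2$. Hence the derivatives of $f$ of order $k\le2$ are $O((1+|\lambda|)^{-\theta_0-k})$. Also $f\asymp(1+|\lambda|)^{-\theta_0}$, and (1) holds with $r(\lambda)\sim1/(2\log|\lambda|)$. This verifies the assumptions of WLX.

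The quantities $(\log m)\,r(m(u+2\pi Q))$ are bounded uniformly in $u\in\mathcal A$ and $Q$. For each $Q$ they tend to $1/2$, uniformly in $u$. Since $w_Q(u)\le C(1+\|Q\|)^{-\theta_0}$, dominated convergence in (A.3) gives $(\log m)(F_m/g-1)\to1/2$ uniformly on $\mathcal A$. As $g(\omega_K)=g(\mu)+O(h)$, it follows that
$$(\log m)\{b_m/g(\mu)-1\}\to\tfrac12,\qquad(\log m)(c_m/c_0-1)\to\tfrac12 .$$
By Lemma 3, the random errors $m^{\theta_0-d}\hat I_m-b_m$ and $\hat c-c_m$ are $o_p(1/\log m)$. This proves the first two limits. The third follows from the second and (B.3). $\square$
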